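\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}

\title{A Short Proof of Soft Recovery Through $\ell_{1,2}$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flinth's soft recovery theorem gives four conditions on a certificate under
which $\ell_{1,2}$-minimization finds the direction of a given column of a
matrix up to an angle $2\alpha$. Its proof uses an auxiliary linear program,
strong duality and the triangle inequality on the sphere. We prove the theorem
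in a few lines, using only a weighted average and the Cauchy--Schwarz
inequality. The idea is to treat the ground truth and the minimizer alike.
This also shows that one of the four conditions follows from the other three.
An example shows that the angle $2\alpha$ cannot be improved.
\end{abstract}

\section{Introduction}

In \emph{Compressed Sensing}, a structured signal is reconstructed from fewer
linear measurements than it has entries. Most guarantees in the field say that
a convex program returns the signal exactly. This paper is about a guarantee of
another kind, due to Flinth \cite{Flinth16}, which can apply when exact
recovery fails. The signals are \emph{column-sparse matrices}, that is,
matrices in $\R^{k,n}$ with few non-zero columns.

\subsection{Column-Sparse Matrices and Soft Recovery}

The motivation in \cite{Flinth16} comes from blind deconvolution. If two
signals depend linearly on coefficient vectors $h \in \R^k$ and $z \in \R^n$,
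their convolution is a linear function of the matrix $hz^*$. When $z$ is
sparse, this matrix is column-sparse.

Given a linear map $\calA : \R^{k,n} \to \R^m$ and the measurements
$b = \calA(Z_0)$ of a ground truth $Z_0$, one minimizes the sum of the
Euclidean norms of the columns:
\begin{align*}
  \min \norm{Z}_{1,2} \text{ subject to } \calA(Z) = b. \tag{$\calP_{1,2}$}
\end{align*}
Flinth observed that a minimizer may differ from $Z_0$ and still have columns
pointing in nearly the right directions. This is one aspect of what he called
\emph{soft recovery}. His main theorem \cite[Theorem 3.1]{Flinth16} explains
it: a suitable matrix $V \in \ran \calA^*$, the \emph{certificate}, forces a
chosen column of every minimizer to lie within an angle $2\alpha$ of the same
column of $Z_0$.

Our proof starts from the fact that only two properties of the minimizer
matter. It is feasible, and its norm is at most $\norm{Z_0}_{1,2}$. The ground
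truth has these properties too. A single computation therefore gives the same
linear inequality for the recovered direction and for the true one, and the
theorem follows by adding the two.

\subsection{Related Work on Soft Recovery and Certificates}

The proof in \cite{Flinth16} has three stages. The column directions of the
minimizer are frozen, which leaves a linear program in the magnitudes, and the
dual of that program is computed (Lemma A.2 there). Strong duality and a
rescaling argument then produce a column direction of the minimizer whose inner
product with the corresponding column of $V$ is at least one (Lemma 2.2).
Finally, this direction is compared with the true one through the triangle
inequality for the geodesic distance, using a hypothesis on the direction of
the certificate.

Flinth later developed soft recovery for general atomic norms
\cite[Theorem 3.2]{Flinth17}. That proof again restricts the program to the
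support of a minimizer and applies strong duality, now in infinite dimensions.
It ends with an orthogonal splitting of the certificate, and its hypotheses and
conclusion take a different form. The framework was extended to noisy
measurements in \cite{FlinthHashemi} and applied to antenna arrays in
\cite{Barzegar}.

The ingredients of our argument are known. Pairing an element of
$\ran \calA^*$ with two feasible points is the standard way to use a
certificate of exact recovery; see Fuchs \cite{Fuchs} for the condition and
Tropp \cite{Tropp} for a direct proof. Flinth uses this pairing himself for the
energy estimate in \cite[Section 3.2]{Flinth16}, where the angle bound is among
the assumptions. The way the index $i^*$ is singled out below is also his. Our
last step is the familiar bound for the diameter of a cap of the Euclidean
ball. What we have not seen elsewhere is that the pairing, applied to both
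matrices, proves the angle bound with no duality theorem and no hypothesis on
the direction of the certificate.

\subsection{Outline}

Section \ref{sec:prel} fixes notation. Section \ref{sec:main} contains the
theorem, its proof and some comments on the hypotheses. The example in Section
\ref{sec:sharp} is not needed for the proof.

\section{Preliminaries} \label{sec:prel}

We keep the notation of \cite{Flinth16}. Let $[n] = \{1, \dots, n\}$, and let
$Z(i)$ be column $i$ of $Z \in \R^{k,n}$. We write $Z = z.H$ when
$Z(i) = z_i h_i$ with magnitudes $z_i \geq 0$ and unit vectors $h_i \in \R^k$.
If $z_i = 0$, the direction $h_i$ is arbitrary. For $V \in \R^{k,n}$, we then
have
\begin{align*}
  \norm{Z}_{1,2} = \sum_{i \in [n]} z_i, \qquad
  \sprod{V,Z} = \sum_{i \in [n]} z_i \sprod{V(i), h_i},
\end{align*}
and $\calA^*$ denotes the adjoint with respect to this inner product.

The angle between two unit vectors is
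$\omega(h,h') = \arccos \sprod{h,h'} \in [0,\pi]$. If it equals $\theta$, then
\begin{align} \label{eq:half}
  \norm{h+h'}_2 = \sqrt{2 + 2\cos\theta} = 2 \cos \tfrac{\theta}{2}.
\end{align}

\section{Main Results} \label{sec:main}

The following is \cite[Theorem 3.1]{Flinth16} with one hypothesis removed.

\begin{theo} \label{th:soft}
Let $Z_0 = z^0.H^0 \neq 0$, $b = \calA(Z_0)$, $i^* \in [n]$ and
$\alpha \geq 0$. Suppose that for some $p \in \R^m$, the matrix
$V = \calA^* p$ satisfies
\begin{align}
  \sprod{V, Z_0} &\geq \norm{Z_0}_{1,2}, \label{eq:c1} \\
  \norm{V(i)}_2 &< 1 \quad \text{for } i \neq i^*, \label{eq:c2} \\
  \norm{V(i^*)}_2 \cos\alpha &\leq 1. \label{eq:c3}
\end{align}
Then every minimizer $\widehat{Z} = \hat{z}.\widehat{H}$ of $\calP_{1,2}$ has
$\hat{z}_{i^*} > 0$ and
\begin{align*}
  \omega(\hat{h}_{i^*}, h^0_{i^*}) \leq 2\alpha.
\end{align*}
\end{theo}

\begin{proof}
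Let $Z = z.H$ be either of the matrices $Z_0$ and $\widehat{Z}$. In both cases
$\calA(Z) = b$ and $\norm{Z}_{1,2} \leq \norm{Z_0}_{1,2}$, so \eqref{eq:c1}
gives
\begin{align} \label{eq:chain}
  \sum_{i \in [n]} z_i \sprod{V(i), h_i} = \sprod{p,b} = \sprod{V,Z_0}
  \geq \norm{Z_0}_{1,2} \geq \sum_{i \in [n]} z_i .
\end{align}
The left side is positive because $Z_0 \neq 0$, so the weights $z_i$ do not all
vanish. Hence some index $i$ has $z_i > 0$ and $\sprod{V(i), h_i} \geq 1$. By
\eqref{eq:c2}, it can only be $i^*$:
\begin{align} \label{eq:cap}
  z_{i^*} > 0, \qquad \sprod{V(i^*), h_{i^*}} \geq 1 .
\end{align}
Add the last inequality for the two choices of $Z$. With
$\theta = \omega(\hat{h}_{i^*}, h^0_{i^*})$, Cauchy--Schwarz and
\eqref{eq:half} yield
\begin{align*}
  2 \leq \sprod{V(i^*), \hat{h}_{i^*} + h^0_{i^*}}
    \leq 2 \norm{V(i^*)}_2 \cos \tfrac{\theta}{2}.
\end{align*}
Thus $\cos\frac{\theta}{2} \geq 1/\norm{V(i^*)}_2 \geq \cos\alpha$ by
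\eqref{eq:c3}. As the cosine is strictly decreasing on $[0,\pi]$, this rules
out $\alpha < \frac{\theta}{2}$.
\end{proof}

Three comments on the statement are in order.

First, \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} are the conditions (3),
(4) and (6) of \cite{Flinth16}. There, $i^*$ is taken in the support of $Z_0$,
so that $Z_0 \neq 0$, and there is a further condition (5):
\begin{align} \label{eq:extra}
  \omega\Big(h^0_{i^*}, \tfrac{V(i^*)}{\norm{V(i^*)}_2}\Big) \leq \alpha .
\end{align}
Theorem \ref{th:soft} therefore contains the original theorem. In fact
\eqref{eq:extra} follows from the other three conditions. By \eqref{eq:cap} for
$Z = Z_0$, the cosine of the angle in \eqref{eq:extra} is at least
$1/\norm{V(i^*)}_2 \geq \cos\alpha$. The two theorems thus have exactly the
same certificates. The set of these certificates is visibly convex, since each
of \eqref{eq:c1}--\eqref{eq:c3} is a linear inequality, a bound on a norm, or
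void.

Second, minimality entered only through the inequality
$\norm{\widehat{Z}}_{1,2} \leq \norm{Z_0}_{1,2}$. The conclusion holds for
every feasible matrix with this property.

Third, the strict inequality in \eqref{eq:c2} is needed only to make the two
columns with index $i^*$ non-zero. If merely $\norm{V(i)}_2 \leq 1$ for
$i \neq i^*$, then \eqref{eq:chain} still gives
\begin{align*}
  z_{i^*} \big( \sprod{V(i^*), h_{i^*}} - 1 \big)
  \geq \sum_{i \neq i^*} z_i \big( 1 - \norm{V(i)}_2 \big) \geq 0 .
\end{align*}
So \eqref{eq:cap}, and with it the angle bound, holds whenever $z^0_{i^*}$ and
$\hat{z}_{i^*}$ are positive. The recovered column can, however, vanish in this
case. For a unit vector $h$, take $\calA(Z) = Z(1) + Z(2)$, $Z_0 = [\,h, 0\,]$,
$V = [\,h, h\,]$ and $i^* = 1$. Then $[\,0, h\,]$ is a minimizer.

\subsection{Sharpness of the Angle Bound} \label{sec:sharp}

One might expect a proof that uses so little of minimality to lose something in
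the constant. It does not, even for $2 \times 2$ matrices.

\begin{prop}
Let $0 < \beta < \alpha < \frac{\pi}{2}$. There are a linear map
$\calA : \R^{2,2} \to \R^3$, a matrix $Z_0 \neq 0$ and a matrix
$V \in \ran\calA^*$ satisfying \eqref{eq:c1}--\eqref{eq:c3} for $i^* = 1$, such
that $\calP_{1,2}$ has a unique minimizer and
$\omega(\hat{h}_1, h^0_1) = 2\beta$.
\end{prop}

\begin{proof}
Choose $\epsilon \in (0,1)$ with $(1+2\epsilon)\cos\alpha \leq \cos\beta$. Put
$e = (1,0)^*$ and $h_\pm = (\cos\beta, \pm\sin\beta)^*$, so that
$\omega(h_-,h_+) = 2\beta$. Define
\begin{align*}
  Z_0 = \big[\, \epsilon h_+,\ (1+\epsilon) e \,\big], \quad
  \widehat{Z} = \big[\, h_-,\ 0 \,\big], \quad
  V = (1+2\epsilon) \Big[\, \tfrac{1}{\cos\beta}\, e,\
      \tfrac{1-\epsilon}{1+\epsilon}\, e \,\Big],
\end{align*}
and let $\calA$ be any linear map into $\R^3$ whose kernel is spanned by
$Z_0 - \widehat{Z}$. We have
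\begin{align*}
  \sprod{V, \widehat{Z}} = \sprod{V, Z_0} = 1 + 2\epsilon = \norm{Z_0}_{1,2}.
\end{align*}
This gives \eqref{eq:c1} and $V \in (\ker\calA)^\perp = \ran\calA^*$. Condition
\eqref{eq:c2} holds since $\norm{V(2)}_2 = 1 - 2\epsilon^2/(1+\epsilon)$, and
\eqref{eq:c3} holds by the choice of $\epsilon$.

The feasible matrices are $\widehat{Z} + t(Z_0 - \widehat{Z})$ with
$t \in \R$. For $t \neq 0$, such a matrix has $\ell_{1,2}$-norm
\begin{align*}
  \norm{h_- + t(\epsilon h_+ - h_-)}_2 + \abs{t}(1+\epsilon)
  \geq 1 + \abs{t} \big( 1 + \epsilon - \norm{\epsilon h_+ - h_-}_2 \big) > 1,
\end{align*}
where the last step uses $h_+ \neq -h_-$. Since
$\norm{\widehat{Z}}_{1,2} = 1$, the unique minimizer is $\widehat{Z}$.
\end{proof}

\end{document}
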